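# Convex residuals and the square root in error bounds for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

We ask whether the square root in the error bound of Mangasarian and Shiau is forced by the convexity of the complementarity gap. We consider residuals that are functions of $x$ and $Mx+q$ and are convex in $x$ for every $q$ and every $M$ in a given class of matrices of order $n\ge2$. For the class of all positive semidefinite matrices the square root cannot be avoided. For matrices with norm at most $L$ and strong monotonicity modulus at least $\mu$, where $0<\mu<L$, it can be. With $\kappa=L/\mu$, the best Hölder exponent for that class is exactly $1/(1+k)$, where $k=\sqrt{(\kappa-1)/(\kappa+1)}$. For its symmetric members the same holds with $k=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The exponent is attained on the feasible region by an explicit residual built from Burkholder's function. For these two classes and $0<p\le2$, the $p$th power of the suitably scaled natural residual is within a constant factor of a convex residual if and only if $p>1+k$, and we find the least factor.

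*Key words:* Linear complementarity problems, error bounds, convex merit functions, Hölder exponent, Burkholder function.

## 1. Introduction

Let $M$ be an $n\times n$ positive semidefinite matrix, $n\ge2$, and let $q\in R^n$. The linear complementarity problem $(M,q)$ asks for an $x$ with

$$w:=Mx+q\ge0,\qquad x\ge0,\qquad xw=0. \tag{1.1}$$

Mangasarian and Shiau [11, Corollary 2.8] bounded the distance from a feasible $x$ to the solution set by a multiple of $xw+(xw)^{1/2}$. Their Example 2.9, in which $M$ is even positive definite, shows that the square root cannot be deleted. For positive definite $M$ the natural residual $\|\min\{x,w\}\|$ of Pang [13] bounds the error with no root at all. However, the gap $xw$ is convex in $x$ and the natural residual is not. Is the square root the price of convexity, and if not, what is the exact price?

The distance to the solution set is itself convex, so the question needs a restriction. We take one that both residuals obey: the data enter only through $w$. By a *residual* we mean a function $\rho:R^{2n}_+\to[0,\infty)$ that is bounded on bounded sets and vanishes exactly where $xw=0$. It is *convex for* $M$ if, for every $q$, the function $x\mapsto\rho(x,Mx+q)$ is convex on the feasible region. It has *exponent* $\gamma>0$ on a problem with a unique solution $\bar x$ if, for some $\tau$,

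$$\|x-\bar x\|\le\tau\,\rho(x,Mx+q)^\gamma\quad\text{for all feasible }x\text{ near }\bar x. \tag{1.2}$$

Given a class of matrices, we seek the largest exponent that a residual convex for the whole class can have on all problems of the class.

For the positive semidefinite class, Theorem 2.10 shows that every such residual is at most a multiple of the gap on bounded sets, so the square root stays. Our principal results show that the answer changes once the conditioning is bounded. Fix $0<\mu<L$ and put $\kappa=L/\mu$. Let $\mathcal G$ consist of the matrices with $dMd\ge\mu\|d\|^2$ and $\|Md\|\le L\|d\|$ for all $d$, and let $\mathcal S$ consist of the symmetric ones. By Theorems 2.6 and 2.8 the best exponents are

$$\frac12+\frac1{2\sqrt\kappa}\quad\text{for }\mathcal S,\qquad\qquad\left(1+\sqrt{\frac{\kappa-1}{\kappa+1}}\right)^{-1}\quad\text{for }\mathcal G. \tag{1.3}$$

Both lie strictly between $1/2$ and $1$. They are attained on the whole feasible region, with constants independent of $n$ and $q$, by a family of residuals that joins the natural residual to the gap. Evaluating one of them takes a sort and a maximization in one variable (Proposition 2.4). In the example of [11] the power $1/2$ becomes $1/\sqrt2$. Theorem 2.5 gives two-sided bounds, valid also at infeasible points, for every exponent from $1/2$ up to but not including (1.3).

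The limits (1.3) persist for $n\ge3$ if the residual may also depend on $q$ (Proposition 2.12). We make no claim about residuals that use more of $M$ than the product $Mx$.

Earlier bounds avoid the square root by restricting the problem or by giving up convexity. Mangasarian [9] removed it when a nondegenerate solution exists, and Mangasarian and Ren [10] replaced it by the natural residual. Closest to our results is the implicit Lagrangian of Mangasarian and Solodov [12]. It is comparable to the square of the natural residual [8], and Peng [14] proved it convex for positive definite $M$ and a large parameter. This again gives the exponent $1/2$. The convex gap functions of Fitzpatrick [6] likewise come with quadratic lower bounds; see [2, 15]. To our knowledge no convex residual with a better exponent on $\mathcal S$ or $\mathcal G$ was known. Proposition 2.11 suggests why: no sum of functions of the separate pairs $(x_i,w_i)$ can have one.

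The tools come from elsewhere. We follow Fitzpatrick in taking a supremum over the graph of a monotone operator, but replace his bilinear pairing by the function with which Burkholder [3, 4] proved his sharp martingale inequalities. Our proof of optimality adapts Burkholder's extremal martingales, which appear as laminates in the calculus of variations [1].

We use the following notation. The scalar product is written $xw$, and $\|\cdot\|$ is the Euclidean norm. The operations $|x|$, $x_+=\max\{x,0\}$ and $\min\{x,w\}$ act componentwise. The unit coordinate vectors are $e_i$, their sum is $e$, and $I$ is an identity matrix. A point is *feasible* if it satisfies the two inequalities of (1.1). A residual is convex for $M$ exactly when it is convex on every segment in $R^{2n}_+$ whose direction has the form $(d,Md)$.

## 2. Principal results

Let $\mathcal M$ be either $\mathcal S$ or $\mathcal G$, and define $\lambda>0$ and $k\in(0,1)$ by

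$$(\lambda,k):=\left(\sqrt{\mu L},\ \frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)\text{ for }\mathcal S,\qquad(\lambda,k):=\left(L,\ \sqrt{\frac{\kappa-1}{\kappa+1}}\right)\text{ for }\mathcal G. \tag{2.1}$$

In both cases the exponent (1.3) is $1/(1+k)$. Put $K:=(1+k)/(1-k)$. With each $(x,w)\in R^{2n}$ associate

$$u:=\tfrac12(x+w/\lambda),\qquad v:=\tfrac12(x-w/\lambda),\qquad r:=\min\{x,w/\lambda\}=u-|v|. \tag{2.2}$$

Then $xw/\lambda=\|u\|^2-\|v\|^2$. The pair $(x,w)$ is nonnegative if and only if $u\ge|v|$, and it is also complementary if and only if $u=|v|$. The first two lemmas are known, and we include their short proofs.

**Lemma 2.1** (see Giselsson [7] and Pang [13]). *Every $M\in\mathcal M$ satisfies*

$$\|(\lambda I-M)d\|\le k\|(\lambda I+M)d\|\quad\text{for all }d. \tag{2.3}$$

*For every $q$ the problem $(M,q)$ has a unique solution $\bar x$, and for all $x\in R^n$ and $w=Mx+q$,*

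$$K^{-1}\|r\|\le\|x-\bar x\|\le K\|r\|. \tag{2.4}$$

**Proof.** For $\mathcal S$, (2.3) holds because $|\lambda-m|\le k(\lambda+m)$ for $m\in[\mu,L]$. For $\mathcal G$ and $\|d\|=1$, the squared ratio of the two norms in (2.3) is $(1-c)/(1+c)$, where

$$c=\frac{2L\,dMd}{L^2+\|Md\|^2}\ge\frac1\kappa .$$

A unique solution exists because $M$ is positive definite [5]. Let $\bar u,\bar v$ correspond to it, and put $a=u-\bar u$ and $b=v-\bar v$. Then $\|b\|\le k\|a\|$ by (2.3). Hence both $x-\bar x=a+b$ and $r=a-(|v|-|\bar v|)$ have norm between $(1-k)\|a\|$ and $(1+k)\|a\|$. □

For $1+k\le p\le2$ write $s:=p-1$ and $\beta:=k/s$, and define

$$H_p(a,b):=\left(\|a\|-\frac sk\|b\|\right)\left(\|a\|+\frac1k\|b\|\right)^s,\qquad a,b\in R^n. \tag{2.5}$$

**Lemma 2.2** (Burkholder [3, 4]). *If $\|g\|\le k\|h\|$, then $t\mapsto H_p(a+th,b+tg)$ is convex on $R$.*

**Proof.** For $\varepsilon>0$ put

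$$\alpha(t)=(\|a+th\|^2+\varepsilon)^{1/2},\qquad\delta(t)=(k^{-2}\|b+tg\|^2+\varepsilon)^{1/2},\qquad N=\alpha+\delta .$$

Then $\alpha''\ge0$, $\ \alpha\alpha''+\alpha'^2=\|h\|^2$ and $\delta\delta''+\delta'^2=k^{-2}\|g\|^2$. The function $F=(\alpha-s\delta)N^s=N^p-p\delta N^s$ has $F'/p=N^s\alpha'-s\delta N^{s-1}N'$. Using $N-s\delta=(1-s)N+s\alpha$, we get

$$\begin{aligned}F''/p&=sN^{s-1}(\alpha'^2-\delta'^2-\delta\delta'')+N^{s-1}(N-s\delta)\alpha''+s(1-s)\delta N^{s-2}N'^2\\&=sN^{s-1}(\|h\|^2-k^{-2}\|g\|^2)+(1-s)N^s\alpha''+s(1-s)\delta N^{s-2}N'^2\ \ge\ 0 .\end{aligned}$$

Now let $\varepsilon\to0$. □

The functions we propose as residuals are

$$\rho_p(x,w):=\sup_{y\in R^n}H_p(u-|y|,\,v-y),\qquad1+k\le p\le2. \tag{2.6}$$

Here $(|y|,y)$ runs over all nonnegative complementary pairs, written in the coordinates (2.2). The next lemma reduces this supremum over $R^n$ to one over an interval.

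**Lemma 2.3.** *For $1+k\le p<2$,*

$$\beta k^sH_p(a,b)_+=\sup_{k\beta\le\theta<\beta^2}\left(\frac{\beta^2-\theta}{\theta-k^2}\right)^{1-p/2}\left(\theta\|a\|^2-\|b\|^2\right)_+^{p/2}.$$

**Proof.** Both sides vanish if $\|b\|\ge\beta\|a\|$. Otherwise we may assume by homogeneity that $\beta\|a\|=1$ and $z:=\|b\|<1$. The left side is then $(1-z)(s+z)^s$. Substitute $\theta=\beta^2(s+(1-s)\omega)$ with $0\le\omega<1$. The expression under the supremum becomes

$$\left(\frac{1-\omega}{s+\omega}\right)^{(1-s)/2}D_+^{(1+s)/2},\qquad D:=s+(1-s)\omega-z^2=(1-\omega)(s+\omega)+\omega^2-z^2 .$$

The interval where $D>0$ contains $z$. On it the logarithmic derivative of this expression is

$$\frac{1-s^2}2\left(\frac1D-\frac1{(1-\omega)(s+\omega)}\right),$$

which has the sign of $z-\omega$. The maximum is therefore at $\omega=z$, where the value is $(1-z)(s+z)^s$. □

**Proposition 2.4** (Explicit form of the residuals). *For $0<\theta<1$ let*

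$$\Psi_\theta:=\theta\|u\|^2-\|v\|^2+\frac{\|(|v|-\theta u)_+\|^2}{1-\theta}.$$

*Then $\rho_2=\Psi_{k^2}/k^2$, and for $1+k\le p<2$,*

$$\rho_p=\frac1{\beta k^s}\ \sup_{k\beta\le\theta<\beta^2}\left(\frac{\beta^2-\theta}{\theta-k^2}\right)^{1-p/2}\Psi_\theta^{\,p/2}. \tag{2.7}$$

**Proof.** We have

$$\theta\|u-|y|\|^2-\|v-y\|^2=\theta\|u\|^2-\|v\|^2+\sum_i\left(2v_iy_i-2\theta u_i|y_i|-(1-\theta)y_i^2\right).$$

Maximizing each term, first over the sign of $y_i$ and then over $|y_i|$, shows that the maximum over $y$ is $\Psi_\theta$. The choice $y=v$ shows that $\Psi_\theta\ge0$ and $\rho_p\ge0$. Since $H_2(a,b)=\|a\|^2-\|b\|^2/k^2$, the case $p=2$ follows. For $p<2$, apply Lemma 2.3 and interchange the two suprema. □

For $(x,w)\ge0$, the function $\Psi_\theta$ is $(1+\theta)/2$ times the implicit Lagrangian [12] of $(x,w/\lambda)$ with parameter $(1+\theta)/(1-\theta)$. Thus (2.7) is a weighted maximum of implicit Lagrangians, raised to a power less than one. The ratios $|v_i|/u_i$ cut the range of $\theta$ into at most $n+1$ intervals. On each of them $(1-\theta)\Psi_\theta$ is a quadratic in $\theta$, so the stationarity condition in (2.7) is a polynomial equation of degree at most four.

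We turn to the error bounds.

**Theorem 2.5** (Two-sided error bound by a convex residual). *Let $1+k<p\le2$ and*

$$\Lambda_p:=\frac1{1+k}\left(\frac{p-1}{p-1-k}\right)^{p-1}.$$

*Then*

$$\|r\|^p\le\rho_p(x,w)\le\Lambda_p\|r\|^p\quad\text{on }R^{2n}. \tag{2.8}$$

*For every $M\in\mathcal M$ and every $q$, the function $x\mapsto\rho_p(x,Mx+q)$ is convex on $R^n$, and for all $x$,*

$$K^{-1}\big(\rho_p(x,Mx+q)/\Lambda_p\big)^{1/p}\le\|x-\bar x\|\le K\rho_p(x,Mx+q)^{1/p}. \tag{2.9}$$

**Proof.** When $x$ moves in a direction $d$, the pair $(u,v)$ moves in the direction

$$(h,g)=\frac1{2\lambda}\big((\lambda I+M)d,\ (\lambda I-M)d\big).$$

By Lemmas 2.1 and 2.2, (2.6) is then a supremum of convex functions of $x$. Taking $y=v$ gives $\rho_p\ge\|r\|^p$.

For the upper bound fix $y$, and put $a=u-|y|$ and $b=v-y$. Since $a=r+|v|-|y|$,

$$\|a\|\le\|r\|+\|b\|. \tag{2.10}$$

Suppose that $H_p(a,b)>0$ and put $\delta=\|b\|/k$. By (2.10), $H_p(a,b)\le XY^s$, where

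$$X=\|r\|-(s-k)\delta>0,\qquad Y=\|r\|+(1+k)\delta .$$

We have $(1+k)X+(s-k)Y=p\|r\|$. The arithmetic-geometric mean inequality with weights $1/p$ and $s/p$ gives

$$(1+k)X\left(\frac{s-k}s\,Y\right)^s\le\|r\|^p,$$

that is, $XY^s\le\Lambda_p\|r\|^p$. This proves (2.8), and (2.9) follows from (2.4). □

The constant $\Lambda_p$ tends to infinity as $p$ decreases to $1+k$. At feasible points the residual nevertheless stays finite.

**Theorem 2.6** (Error bound with exponent $1/(1+k)$ for feasible points). *On $R^{2n}_+$,*

$$\|r\|^{1+k}\le\rho_{1+k}(x,w)\le k^{-k}\,\|r\|^{1-k}(xw/\lambda)^k. \tag{2.11}$$

*Thus $\rho_{1+k}$ is a residual. It is convex for every $M\in\mathcal M$, and for every $q$ and every feasible $x$,*

$$\|x-\bar x\|\le K\,\rho_{1+k}(x,Mx+q)^{1/(1+k)}. \tag{2.12}$$

**Proof.** Convexity, the first inequality of (2.11), and (2.12) follow as in Theorem 2.5. With $a$ and $b$ as there, $u\ge|v|$ gives

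$$\|a\|^2-\|b\|^2=\|u\|^2-\|v\|^2-2(u|y|-vy)\le xw/\lambda .$$

If $H_{1+k}(a,b)>0$, then $\|a\|>\|b\|$. Since $\|a\|+\|b\|/k\le(\|a\|+\|b\|)/k$,

$$H_{1+k}(a,b)\le k^{-k}(\|a\|-\|b\|)^{1-k}(\|a\|^2-\|b\|^2)^k .$$

Together with (2.10), these inequalities complete the proof of (2.11). □

Fix $\lambda$ and $(x,w)\ge0$, and regard $k$ as a free parameter. By (2.11), $\rho_{1+k}\to\|r\|$ as $k\to0$. By (2.11) and the choice $y=0$ in (2.6), $\rho_{1+k}\to xw/\lambda$ as $k\to1$. The two residuals compared in [11] are thus the two ends of one family.

To prove optimality we need only two matrices $M_\pm\in\mathcal M$ and a linear map $E$ from the wedge $W:=\{(\xi,\eta)\mid|\eta|\le\xi\}$ into $R^{2n}_+$. For $\mathcal S$ take

$$M_+=\mu I,\qquad M_-=LI,\qquad E(\xi,\eta)=\big((\xi+\eta)e_1,\ \lambda(\xi-\eta)e_1\big).$$

For $\mathcal G$ we use scaled rotations, which are also extremal in [7]. With $\nu=(L^2-\mu^2)^{1/2}$, take

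$$M_\pm=\operatorname{diag}\left(\begin{bmatrix}\mu&\mp\nu\\\pm\nu&\mu\end{bmatrix},\ \mu I\right),$$

$$E(\xi,\eta)=\tfrac1{\sqrt2}\big((\xi+\eta)e_1+(\xi-\eta)e_2,\ \ \lambda(\xi-\eta)e_1+\lambda(\xi+\eta)e_2\big).$$

In the first case $\mu=\lambda/K$ and $L=\lambda K$. In the second, $(\mu,\nu)=L(1-k^2,2k)/(1+k^2)$. Substitution shows that in both cases

$$\|r\|=\xi-|\eta|\ \text{ at }E(\xi,\eta),\qquad E(1,\pm k)=(d_\pm,M_\pm d_\pm),\qquad E(1,0)=(d_0,\lambda d_0), \tag{2.13}$$

for certain vectors with $d_\pm\ne0$ and $\|d_0\|=1$.

**Lemma 2.7.** *Let $\rho$ be a residual that is convex for $M_+$ and $M_-$, and let $f=\rho\circ E$. Let $P\ge1+k$, $\ 0<\varepsilon\le1/P$ and $t>0$. Put $t'=(1+2\varepsilon)t$ and $A_\pm(t)=t(1-1/P,\ \pm k/P)$. Then*

$$f(t,0)\le\pi f(t',0)+(1-\pi)\max\{f(A_-(t)),f(A_+(t'))\}, \tag{2.14}$$

*where*

$$\pi=\frac1{1+P\varepsilon}\left(1-\frac{P\varepsilon}{1+2\varepsilon}\right)=1-2P\varepsilon+O(\varepsilon^2).$$

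**Proof.** By (2.13), $f$ is convex on segments of $W$ with direction $(1,k)$ or $(1,-k)$. The points $A_-(t)$, $A_+(t')$ and $B=t(1+\varepsilon,k\varepsilon)$ lie in $W$. The segment from $A_-(t)$ to $B$ has direction $(1,k)$ and contains $(t,0)$, with weight $1/(1+P\varepsilon)$ on $B$. The segment from $A_+(t')$ to $(t',0)$ has direction $(1,-k)$ and contains $B$, with weight $1-P\varepsilon/(1+2\varepsilon)$ on $(t',0)$. Combine the two convexity inequalities. □

**Theorem 2.8** (Optimality of the exponent and of the constant $\Lambda_p$). *Let $\rho$ be any residual that is convex for $M_+$ and $M_-$.*

(a) *On the problem $(M_+,0)$, $\rho$ has no exponent greater than $1/(1+k)$.*

(b) *If $c\|r\|^p\le\rho\le C\|r\|^p$ on $R^{2n}_+$, where $c>0$ and $0<p\le2$, then $p>1+k$ and $C/c\ge\Lambda_p$.*

**Proof.** By (2.13), $\|r\|=t(1-(1+k)/P)$ at $E(A_\pm(t))$.

(a) Take $P=1+k$. Then $f$ vanishes at the points $A_\pm$, and (2.14) reads $f(t,0)\le\pi f(t',0)$. Given $t<1$ and a large integer $m$, choose $\varepsilon$ with $(1+2\varepsilon)^m=1/t$ and apply this inequality $m$ times. As $m\to\infty$ we have $2m\varepsilon\to\log(1/t)$ and $\pi^m\to t^{1+k}$. Hence

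$$f(t,0)\le t^{1+k}f(1,0).$$

The point $(t,kt)$ lies on the segment from $A_+(2t)$ to $(2t,0)$. So for $t<1/2$,

$$\rho(td_+,tM_+d_+)=f(t,kt)\le f(2t,0)\le(2t)^{1+k}f(1,0).$$

The point $td_+$ is feasible for $(M_+,0)$ and has distance $t\|d_+\|$ from the solution $0$. Thus (1.2) forces $\gamma(1+k)\le1$.

(b) Let $G=\sup_{t>0}f(t,0)/t^p$, so that $c\le G\le C$. For $P>\max\{p,1+k\}$, (2.14) gives

$$G\le(1+2\varepsilon)^p\left[\pi G+(1-\pi)\,C\left(1-\frac{1+k}P\right)^p\right].$$

Subtract $G$, divide by $2\varepsilon$ and let $\varepsilon\to0$. This yields $(P-p)G\le PC(1-(1+k)/P)^p$, and hence

$$\frac Cc\ge\left(1-\frac pP\right)\left(1-\frac{1+k}P\right)^{-p}.$$

If $p\le1+k$, the right side tends to infinity as $P$ decreases to $1+k$, which is impossible. So $p>1+k$ and $\beta<1$. Take $P=(1+k)/\beta$, which exceeds $p$ because $p\beta=\beta+k$. The right side becomes $(1-\beta)^{-s}/(1+k)=\Lambda_p$. □

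**Example 2.9.** The example of [11, Example 2.9] is

$$M=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad q=\begin{bmatrix}0\\1\end{bmatrix},\qquad x(\varepsilon)=\begin{bmatrix}\varepsilon\\\varepsilon^2\end{bmatrix},\qquad\bar x=0 .$$

This $M$ is the matrix $M_+$ for the class $\mathcal G$ with $\mu=1$ and $L=\sqrt2$, for which $k=\sqrt2-1$. Theorem 2.6 gives, for every $q$ and every feasible $x$,

$$\|x-\bar x\|\le(1+\sqrt2)\,\rho_{\sqrt2}(x,Mx+q)^{1/\sqrt2}.$$

Along $x(\varepsilon)$ the error has order $\varepsilon$ and the gap has order $\varepsilon^2$. By (2.11), the convex residual $\rho_{\sqrt2}$ has order exactly $\varepsilon^{\sqrt2}$. By Theorem 2.8, no residual convex for both $M$ and $M^{\mathrm T}$ has an exponent above $1/\sqrt2$ on the problem $(M,0)$.

The next two results describe situations in which the square root does remain.

**Theorem 2.10** (Maximality of the gap for monotone problems). *Let $\rho$ be a residual that is convex for the matrices $0$ and $I$. For $T>0$ let $C_T$ be its supremum on $[0,2T]^{2n}$. Then*

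$$\rho(x,w)\le C_TT^{-2}\,xw\quad\text{on }[0,T]^{2n}.$$

*In particular, $\rho$ has no exponent greater than $1/2$ on the problem $(I,0)$.*

**Proof.** The function $\rho$ is convex in the directions $(e_i,0)$ and $(e_i,e_i)$. Along these directions split the $i$th pair as

$$(x_i,w_i)=\left(1-\frac{x_i}T\right)(0,w_i)+\frac{x_i}T(T,w_i),$$

$$(T,w_i)=\left(1-\frac{w_i}T\right)(T-w_i,0)+\frac{w_i}T(2T-w_i,T).$$

Of the three resulting pairs only the last is not complementary, and its weight is $x_iw_i/T^2$. Doing this for $i=1,\dots,n$ in turn bounds $\rho(x,w)$ by an average of values of $\rho$ on $[0,2T]^{2n}$. The points at which $\rho\ne0$ have total weight at most $xw/T^2$. Finally, $xw=\|x-\bar x\|^2$ for the problem $(I,0)$. □

**Proposition 2.11** (Separable convex residuals need the square root). *Let $M$ be positive definite and not diagonal. If a residual of the form $\rho=\sum_i\varphi_i(x_i,w_i)$ is convex for $M$, then for some $q$ it has no exponent greater than $1/2$ on $(M,q)$.*

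**Proof.** Since $\rho(0,0)=0$, we may subtract constants so that $\varphi_i(0,0)=0$ for each $i$. Then $\varphi_i(a,b)=\rho(ae_i,be_i)$, which vanishes when $ab=0$. After renumbering, $M_{1j}\ne0$ for some $j\ne1$. The vector $d=e_1-2(M_{11}/M_{1j})e_j$ has $d_1=1$ and $(Md)_1=-M_{11}$. Choose $T>0$ so small that

$$\chi(t):=\sum_{i>1}\varphi_i\big(1+td_i,\ 1+t(Md)_i\big)$$

is defined for $|t|\le T$.

Let $m$ be a positive integer and $t=T/m$. For an integer $l$ with $|l|<m$, consider the point whose first pair is $(t,M_{11}t)$ and whose other pairs are those in $\chi(lt)$. Adding $\pm t(d,Md)$ changes the first pair to $(2t,0)$ or $(0,2M_{11}t)$. Convexity therefore gives

$$2\varphi_1(t,M_{11}t)\le\chi((l+1)t)-2\chi(lt)+\chi((l-1)t).$$

Multiplying by $m-|l|$ and summing over $l$, we obtain

$$2m^2\varphi_1(t,M_{11}t)\le\chi(T)-2\chi(0)+\chi(-T).$$

Now take $q=e-e_1$, so that $\bar x=0$. For large $m$ the point $x=te_1$ is feasible, has error $t$, and has residual $\varphi_1(t,M_{11}t)=O(t^2)$. □

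Anyone who computes $w$ also knows $q$. Using this knowledge does not improve the exponent.

**Proposition 2.12** (Residuals that depend on $q$). *Let $n\ge3$. For each $q$ let $\rho^q$ be a residual such that $x\mapsto\rho^q(x,Mx+q)$ is convex on the feasible region for every $M\in\mathcal M$. If $\gamma>1/(1+k)$, then there are $M\in\mathcal M$ and $q$ such that $\rho^q$ does not have exponent $\gamma$ on $(M,q)$.*

**Proof.** Choose $\mu<\mu'<L'<L$ so that the corresponding values $\lambda',k'$ in (2.1) satisfy $\gamma(1+k')>1$. Let $M_\pm$, $d_\pm$, $d_0$ and $E$ be as in (2.13), for order $n-1$ and the bounds $\mu',L'$. Write $E(\xi,\eta)=(X,Z)$, fix $q=-\mu'e_1$, and put

$$F(\zeta,\xi,\eta)=\rho^q\big((\zeta,X),(0,Z)\big),\qquad\zeta\ge0,\quad(\xi,\eta)\in W .$$

Fix a sign and a point with $|\zeta-1|\le\xi\le T$, where $T\le1/4$ is a small constant. Define

$$c=\frac{Z-M_\pm X}{\mu'},\qquad\sigma=\frac{\mu'}{\zeta+cX},\qquad M=\begin{bmatrix}\sigma&\sigma c^{\mathrm T}\\\sigma c&M_\pm+\sigma cc^{\mathrm T}\end{bmatrix}.$$

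Then $M(\zeta,X)+q=(0,Z)$ and $M(-cd_\pm,d_\pm)=(0,M_\pm d_\pm)$. The matrix $M$ is symmetric whenever $M_\pm$ is. As $T\to0$ we have $c\to0$ and $M\to\operatorname{diag}(\mu',M_\pm)$, uniformly over the points considered. So we can fix $T$ such that always $M\in\mathcal M$ and $|cd_\pm|\le1$. Then $F$ is convex, within its domain, on the line through the given point with direction $(-cd_\pm,1,\pm k')$.

Let $g(t)=\sup\{F(\zeta,t,0)\mid|\zeta-1|\le t\}$, which is finite for $t\le T$. For $t'\le T$, carry out the two splittings of Lemma 2.7 along these lines, with $k'$ in place of $k$ and $P=1+k'$. On each line $\zeta$ changes by no more than $\xi$ does. Hence $|\zeta-1|\le\xi$ continues to hold at the points above $B$ and $(t',0)$. At the points above $A_-(t)$ and $A_+(t')$ we have $\zeta\ge1-2T>0$ and $F=0$. Thus $g(t)\le\pi g(t')$, and as in Theorem 2.8(a),

$$g(t)\le(t/T)^{1+k'}g(T).$$

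Finally take $M=\operatorname{diag}(\mu',\lambda'I)\in\mathcal M$. The solution of $(M,q)$ is $e_1$. The feasible point $(1,td_0)$ has error $t$ and residual $F(1,t,0)=O(t^{1+k'})$, so (1.2) fails. □

**Remark 2.13.** (a) At infeasible points $\rho_{1+k}$ may be infinite. To cover them, put

$$\tilde\rho=\sup_{y\in R^n}\,(1+\|y\|)^{-k}H_{1+k}(u-|y|,v-y).$$

This function is convex in $x$ for $M\in\mathcal M$. By (2.10) and the choice $y=v$, it is finite and nonnegative and vanishes exactly when $r=0$. At $y=\bar v$ we have $H_{1+k}(a,b)\ge(1-k)\|a\|^{1+k}$, with $a,b$ as in Lemma 2.1. Therefore, for all $x\in R^n$,

$$\|x-\bar x\|\le(1+k)\left(\frac{(1+\|\bar v\|)^k}{1-k}\,\tilde\rho\right)^{1/(1+k)}.$$

As in [11, Theorem 2.7], the size of the solution now enters the constant.

(b) Lemma 2.1 and Theorem 2.5 use only that $y\mapsto|y|$ is nonexpansive and that a solution exists. Let $\Pi$ be the projection onto a nonempty closed convex set, and replace $|y|$ by the nonexpansive map $\Pi(2y)-y$. Both results then hold, with the same constants, for the variational inequality given by $Mx+q$ on that set, with $r=x-\Pi(x-w/\lambda)$. This includes second-order cone and semidefinite complementarity problems with $M\in\mathcal M$. Formula (2.7) is claimed only for the orthant.

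Our last application is to the quadratic program

$$\min_z\ \tfrac12zQz+cz\quad\text{subject to}\quad Az\ge b, \tag{2.15}$$

where $Q$ is symmetric positive definite and the eigenvalues of $AQ^{-1}A^{\mathrm T}$ lie in $[\mu,L]$. Its optimal multiplier $\bar x$ solves (1.1) with $M=AQ^{-1}A^{\mathrm T}\in\mathcal S$ and $q=-b-AQ^{-1}c$. Let $\bar z$ be the minimizer. Let $(z,x)$ be primal and dual feasible, that is, $Az\ge b$, $\ x\ge0$ and $Qz+c=A^{\mathrm T}x$. Then $w=Az-b$, the duality gap is $xw$, and $\|Q^{1/2}(z-\bar z)\|^2=(x-\bar x)M(x-\bar x)$. Since $K=\sqrt\kappa$, Theorem 2.6 gives

$$L^{-1/2}\|Q^{1/2}(z-\bar z)\|\ \le\ \|x-\bar x\|\ \le\ \sqrt\kappa\ \rho_{1+k}(x,Az-b)^{\frac12+\frac1{2\sqrt\kappa}} .$$

The residual here is convex on the primal-dual feasible set, and no nondegeneracy assumption is needed. For $\kappa=4$ the exponent is $3/4$, and for $\kappa=9$ it is $2/3$. The duality gap in general gives only $1/2$.
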